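# Optimal Concentration of Gibbs Measures with Estimated Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the loss in a Gibbs measure is estimated from $m$ pseudo-observations, pseudo-marginal samplers target a distribution that depends on $m$. Frazier, Knoblauch, Jewson and Drovandi showed that this target concentrates at rate $\min\{m,m^\kappa,n\}^{-1/2}$, where $n$ is the sample size and $m^{-\kappa}$ is the bias of the estimated loss. We determine, up to universal constants, the best dependence on $m$ achievable by any nonnegative weight built from $m$ independent pseudo-observations. The answer is an explicit function of the bias and the upper tail of the loss estimator. For bounded kernel scores and $\beta$-divergences it is $m^{-1}$ in place of $m^{-1/2}$. For convex losses with $\kappa<1$, we obtain $m^{-\kappa}$ in place of $m^{-\kappa/2}$. For general estimators with sub-Gaussian errors the exponent improves at every $\kappa$. A truncated multilevel Poisson weight attains the optimum. Exponentiating the estimated loss cannot in general do so, at any learning rate.

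**Keywords:** Generalised Bayes, Pseudo-marginal methods, Posterior concentration, Minimax rates.

## 1 Introduction

Gibbs measures replace the likelihood in Bayes' rule by an exponentiated loss (Bissiri et al., 2016). They are used when the model may be misspecified, or when it is available only as a simulator. Many losses chosen for these purposes involve integrals against the model, which must be estimated by simulation. A pseudo-marginal Markov chain Monte Carlo (P-MCMC) algorithm (Andrieu and Roberts, 2009) that uses such estimates has a stationary distribution different from the intended one.

Frazier et al. (2024), henceforth FKJD, studied how many simulations this distribution needs in order to concentrate as fast as the intended one. Their Theorem 1 bounds its excess loss at rate $\min\{m,m^\kappa,n\}^{-1/2}$. Attaining $n^{-1/2}$ through this bound requires at least order $n$ pseudo-observations per iteration. The theorem leaves open whether that requirement comes from the proof, from the way the pseudo-observations are used, or from the pseudo-marginal approach itself.

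We show that it comes from the way they are used. The rate of FKJD is sharp for the usual exponential weight. A different nonnegative function of the same $m$ draws does substantially better: in their two running examples, order $\sqrt n$ pseudo-observations deliver the rate $n^{-1/2}$. The construction also covers biased estimators and estimators without exponential moments. We then prove that no weight improves on it, in the worst case, by more than a universal constant.

Section 2 sets up the problem and discusses earlier work. Section 3 gives the construction and the concentration theorem, and Section 4 gives the lower bounds. Section 5 considers sampling from the new target. Proofs are in the Appendix.

## 2 Motivation and Setup

We observe $y_{1:n}\sim P_0$ and can simulate from each member of a model $\{P_\theta:\theta\in\Theta\}$. The prior is $\pi$. We write $\mathbb E_0$ for expectation over the data, $\mathbb E$ for expectation over simulations given the data, and $x_+=\max\{x,0\}$.

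### 2.1 Gibbs Measures and Implicit Targets

A loss $\mathsf L_n$ and a learning rate $\omega>0$ define the Gibbs measure
$$\Pi(d\theta\mid \mathsf L_n)\propto e^{-\omega \mathsf L_n(\theta)}\pi(d\theta).$$
We assume that $\mathsf L=\mathbb E_0\mathsf L_n$ is finite and has a minimiser $\theta_0$. The excess loss is $R(\theta)=\mathsf L(\theta)-\mathsf L(\theta_0)$.

An *$m$-weight* is a measurable function $W(\theta,y_{1:n},u_{1:m},v)\ge0$. Here $u_{1:m}$ are independent draws from $P_\theta$, and $v$ is auxiliary randomness with a fixed law. P-MCMC with weight $W$ has the *implicit target*
$$\overline\Pi_W(d\theta)\propto \overline W(\theta)\,\pi(d\theta),\qquad \overline W(\theta)=\mathbb E\,W(\theta,y_{1:n},u_{1:m},v).$$
FKJD study the *plug-in weight* $W=\exp(-\omega\mathsf L_{m,n})$, where $\mathsf L_{m,n}$ estimates $\mathsf L_n$. Every weight has this form for the proxy loss $-\omega^{-1}\log W$. Optimising over weights therefore amounts to optimising over proxy losses.

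### 2.2 Motivating Examples

The $\beta$-divergence loss (Basu et al., 1998) is
$$\mathsf L_n(\theta)=\mathbb E\,p_\theta(u)^\beta-\frac{1+\beta^{-1}}{n}\sum_{i=1}^n p_\theta(y_i)^\beta .$$
For a positive definite kernel $k$, the kernel score is
$$\mathsf L_n(\theta)=\mathbb E\,k(u,u')-\frac2n\sum_{i=1}^n\mathbb E\,k(u,y_i).$$
Up to a constant, this is the squared maximum mean discrepancy (MMD) between model and data (Chérief-Abdellatif and Alquier, 2020). The same formula with $k(u,u')=-\|u-u'\|$ gives the energy score.

These losses have unbiased estimators. Wasserstein distances and other integral probability metrics generally do not. They are convex in $P_\theta$, and their empirical versions are biased upwards.

### 2.3 Research Gap

We address two questions.

**C.1** How fast can an implicit target concentrate with $m$ pseudo-observations per weight?

**C.2** What limit applies to every weight?

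The closest subsequent work is that of Lu et al. (2026). For unbiased estimators with an analytic cumulant generating function, they obtain total variation error $O(\omega^3/m^2)$ from independent simulations, using signed weights. This permits learning rates $\omega=o(m^{2/3})$. Our weights are nonnegative. They permit $\omega\asymp m/\log m$ under a uniform exponential moment and $\omega\asymp m$ under boundedness. Lu et al. also study quasi-Monte Carlo simulation, which lies outside our setting.

Our construction uses several known ideas. Products with a Poisson number of factors are a classical way to estimate exponentials (Bhanot and Kennedy, 1985; Beskos et al., 2006; Quiroz et al., 2021). For a bounded unbiased estimator, our upper bound is a short step from that identity. Without a bound, exact nonnegative estimation is generally impossible (Jacob and Thiery, 2015). Chen et al. (2026) clip the factors in a rejection sampler for log-concave targets, and prove query lower bounds that depend on the noise tails. The telescoping expansion below comes from multilevel Monte Carlo (Giles, 2008; Rhee and Glynn, 2015), in the split-sample form of Blanchet and Glynn (2015).

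The new elements are the allocation of one fixed simulation budget across truncated levels, the resulting rate, and its optimality among all weights.

## 3 P-MCMC with optimal weights

### 3.1 Maintained assumptions

Fix block sizes $b_0<b_1<\cdots$. Let $\Delta_l(\theta,u_{1:b_l})$ be computable, integrable statistics, which may depend on the data, with means $t_l(\theta)=\mathbb E\Delta_l$. We suppose that
$$\mathsf L_n(\theta)=A_n(\theta)+\sum_{l\ge0}t_l(\theta),\tag{1}$$
where $A_n$ is computable. An unbiased estimator gives (1) with only level $0$ nonzero.

Asymptotically unbiased proxies $\mathsf L_{b,n}$ give (1) with $b_l=2^l$, $\Delta_0=\mathsf L_{1,n}-A_n$ and
$$\Delta_l=\mathsf L_{2^l,n}-\tfrac12\big(\mathsf L'_{2^{l-1},n}+\mathsf L''_{2^{l-1},n}\big),\qquad l\ge1.\tag{2}$$
The primes denote evaluation on the two halves of the block.

Let $\gamma_l,s_l\ge0$ be known constants with $s_0>0$ and $\sum_l\gamma_l<\infty$. Let $\psi:[0,\infty)\to[0,\infty)$ be convex and strictly increasing, with $\psi(0)=0$. We call $(b_l,\gamma_l,s_l,\psi)$ the *profile*.

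The following conditions are required for almost every data set. They involve a fixed function $\eta:\Theta\to[1,\infty)$ and a fixed set $\Theta_0\subseteq\Theta$, neither of which needs to be known.

**Assumption 1.** For $l\ge1$ and $\theta\in\Theta$, $t_l(\theta)\le\gamma_l\eta(\theta)$. For $l\ge0$ and $\theta\in\Theta_0$, $t_l(\theta)\ge-\gamma_l$.

**Assumption 2.** For $l\ge0$ and $\theta\in\Theta$, $\mathbb E\,\psi\{(\Delta_l)_+/s_l\}\le\eta(\theta)$.

When $s_l=0$, Assumption 2 means $\Delta_l\le0$. We also allow the *bounded case*, in which it means $\Delta_l\le s_l$ and we set $\psi^{-1}\equiv1$. Typically $\Theta_0$ is $\Theta$ or a neighbourhood of $\theta_0$.

For $0<\delta\le1/b_0$, put
$$x_l=\min\{1,b_l\delta\},\qquad B_l=\gamma_l+s_l\psi^{-1}(1/x_l).$$
The rate associated with the profile is
$$\varepsilon_*(\delta)=\sum_{l\ge0}e_l,\qquad e_0=x_0B_0,\qquad e_l=\min\{\gamma_l,\,x_lB_l\}\quad(l\ge1).\tag{3}$$
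Each level is either omitted, at a cost of $\gamma_l$, or truncated at $B_l$, at a cost of $x_lB_l$.

### 3.2 Applicability of Assumptions

**Lemma 1 (unbiased estimators).** *Assumptions 1 and 2 hold in each of the following cases.*

1. *For the $\beta$-divergence with $\sup_{\theta,u}p_\theta(u)\le C$, they hold with $\varepsilon_*(\delta)=C^\beta\delta$.*
2. *For a kernel score with $0\le k\le1$, they hold with $\varepsilon_*(\delta)=6\delta$.*
3. *For the energy score with $\mathbb E\psi(\|u\|/C)\le\eta(\theta)$, they hold with $\varepsilon_*(\delta)\lesssim\delta\psi^{-1}(1/\delta)$.*

*In cases 1 and 2, $\eta\equiv1$ and $\Theta_0=\Theta$. In case 3, $\Theta_0=\{\eta\le H\}$ for any fixed $H\ge1$.*

If a bound holds only on a known set containing a neighbourhood of $\theta_0$, one can multiply the weight by the indicator of that set. This is the same as restricting the prior.

**Lemma 2 (general proxies).** *Let $\kappa>0$ and $0\le\rho\le\kappa$. Suppose that $\psi(|\mathsf L_n-A_n|/C)\le\eta$ and that, for all $b=2^l$,*
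$$|\mathbb E\mathsf L_{b,n}-\mathsf L_n|\le C\eta\, b^{-\kappa},\qquad \mathbb E\,\psi\big(b^{\rho}|\mathsf L_{b,n}-\mathsf L_n|/C\big)\le\eta .$$
*Then Assumptions 1 and 2 hold with $\Theta_0=\{\eta\le H\}$ for any fixed $H\ge1$. As $\delta\to0$, the rate is as follows.*

*(a) If $\psi(x)=x^p$ with $p>1$, set $a=1-1/p$. In the bounded case set $a=1$. Then*
$$\varepsilon_*(\delta)\asymp\begin{cases}\delta^a,&\rho>a,\\ \delta^a\log(1/\delta),&\rho=a,\\ \delta^{a\kappa/(\kappa+a-\rho)},&\rho<a.\end{cases}$$

*(b) If $\psi(x)=e^{x^2}-1$ and $\rho<\min\{\kappa,1\}$, then*
$$\varepsilon_*(\delta)\asymp\big\{\delta\sqrt{\log(1/\delta)}\big\}^{\kappa/(\kappa+1-\rho)}.$$

The variance scale in Assumption 4 of FKJD corresponds to $\rho=\min\{\kappa,1\}/2$. For convex losses, no concentration inequality for the estimator is needed.

**Lemma 3 (convex losses).** *Let $\mathsf L_n(\theta)=T(P_\theta)$, where $T$ is convex and may depend on $\theta$ and the data. Let $\mathsf L_{b,n}$ be $T$ evaluated at the empirical measure of $u_{1:b}$. Suppose these proxies are integrable, $\mathbb E\mathsf L_{b,n}\to\mathsf L_n$, and $\mathsf L_{1,n}\le C$. On $\Theta_0$, suppose that $\mathsf L_n\ge-C$ and $\mathbb E\mathsf L_{b,n}\le\mathsf L_n+Cb^{-\kappa}$.*

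*Then Assumptions 1 and 2 hold with $\eta\equiv1$. The rate $\varepsilon_*(\delta)$ has order $\delta^\kappa$ if $\kappa<1$, order $\delta\log(1/\delta)$ if $\kappa=1$, and order $\delta$ if $\kappa>1$.*

### 3.3 Main Result

Choose a tuning constant $0<K\le m/b_0$, and evaluate (3) at $\delta=K/m$. The retained levels are
$$I=\{0\}\cup\{l\ge1:x_lB_l<\gamma_l\}.$$
Since $B_l\ge\gamma_l$, every $l\in I$ has $x_l=b_l\delta$. In particular, $I$ is finite.

**Algorithm 1 (weight at $\theta$).**

1. Draw independent $N_l\sim\operatorname{Poisson}(\omega B_l)$ for $l\in I$.
2. If $\sum_{l\in I} b_lN_l>m$, return $W=0$.
3. Otherwise, evaluate $N_l$ copies $\Delta_{l,j}$ of each $\Delta_l$ on disjoint blocks of $u_{1:m}$, and return
$$W=e^{-\omega A_n(\theta)}\prod_{l\in I}\prod_{j=1}^{N_l}\Big(1-\frac{\Delta_{l,j}}{B_l}\Big)_+ .$$

The observed data enter the analysis through one quantity. Let $c_n$ be either $\mathsf L(\theta_0)$ or $\mathsf L_n(\theta_0)$, and define
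$$\tau=\int\mathbb E_0\exp\Big\{-\omega[\mathsf L_n(\theta)-c_n]+\frac\omega2R(\theta)+\frac K4[\eta(\theta)-1]\Big\}\pi(d\theta).$$
For $\epsilon\ge0$, write $\mathcal A_\epsilon=\{\theta\in\Theta_0:R(\theta)\le\epsilon\}$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $W$ be given by Algorithm 1 with*
$$0<\omega\le\frac{K}{4\,\varepsilon_*(K/m)}.$$

*(i) For almost every data set and every $\theta$,*
$$\tfrac12e^{-K/4}\,\mathbf 1\{\theta\in\Theta_0\}\ \le\ e^{\omega\mathsf L_n(\theta)}\,\overline W(\theta)\ \le\ e^{K\eta(\theta)/4}.\tag{4}$$

*(ii) If $\tau<\infty$ and $\pi(\mathcal A_\epsilon)>0$, then $\overline\Pi_W$ is almost surely well defined, and*
$$\mathbb E_0\int R\,d\overline\Pi_W\ \le\ 2\epsilon+\frac{K+2\log(2\tau)-2\log\pi(\mathcal A_\epsilon)}{\omega}.\tag{5}$$

The next statement puts this in the form of Theorem 1 of FKJD. Its condition on the data is of the kind used in their Lemma 5.

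**Corollary 1.** *Let Assumptions 1 and 2 hold. Suppose that $\int e^\eta d\pi<\infty$ and that*
$$\mathbb E_0e^{-\lambda[\mathsf L_n(\theta)-\mathsf L(\theta)]}\le e^{C\lambda^2\eta(\theta)/n}\qquad\text{for all }\lambda>0.$$
*Take $K=1$ and*
$$\omega=\min\Big\{\frac1{4\varepsilon_*(1/m)},\ \sqrt{\frac n{2C}}\Big\}.$$
*If $\omega\epsilon_n\ge1$ and $\pi(\mathcal A_{\epsilon_n})\ge e^{-\omega\epsilon_n}$, then $\mathbb E_0\overline\Pi_W(R>M\epsilon_n)\lesssim1/M$ for all $M>0$.*

A faster rate in $n$ is available whenever $\tau$ stays bounded at larger learning rates.

**Corollary 2.** *Consider a kernel score with $0\le k\le1$ and independent observations from $P_{\theta_0}$. For $m\ge2$, $K=1$ and $\omega=\min\{m/24,n/2\}$,*
$$\mathbb E_0\int\operatorname{MMD}^2(P_\theta,P_{\theta_0})\,\overline\Pi_W(d\theta)\le\inf_{\epsilon>0}\Big\{2\epsilon+\frac{3-2\log\pi(\mathcal A_\epsilon)}{\omega}\Big\}.$$

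### 3.4 Ramifications

The table compares the simulation term in Theorem 1 of FKJD with $\varepsilon_*(1/m)$. Both theorems impose a prior mass condition, which adds a logarithm in regular parametric models.

| Loss estimator | FKJD | This paper |
|---|---|---|
| Bounded kernel score or $\beta$-divergence | $m^{-1/2}$ | $m^{-1}$ |
| Energy score, sub-Gaussian model | $m^{-1/2}$ | $\sqrt{\log m}/m$ |
| Energy score, $p>1$ moments | not covered | $m^{-(1-1/p)}$ |
| Sub-Gaussian errors, $\kappa\le1$ | $m^{-\kappa/2}$ | $(\sqrt{\log m}/m)^{2\kappa/(\kappa+2)}$ |
| Sub-Gaussian errors, $\kappa\ge1$ | $m^{-1/2}$ | $(\sqrt{\log m}/m)^{2\kappa/(2\kappa+1)}$ |
| Convex loss, $\kappa<1$ | $m^{-\kappa/2}$ | $m^{-\kappa}$ |
| Convex loss, $\kappa=1$ | $m^{-1/2}$ | $(\log m)/m$ |

Suppose that $\eta\equiv1$ and $\Theta_0=\Theta$. Normalising (4) gives
$$\frac{1}{2e^{K/2}}\le\frac{d\overline\Pi_W}{d\Pi(\cdot\mid\mathsf L_n)}\le2e^{K/2}.$$
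With $K=1$, every concentration result for the exact Gibbs measure at learning rate $\omega$ thus passes to the implicit target with no loss in rate.

If there is also only one level, the proof shows that the total variation distance between the two measures is at most
$$K/4+e^{-m/(6b_0)}.\tag{6}$$
Take $\psi(x)=e^x-1$, $K=1/m$ and $\omega=n$. Then $m\asymp n\log n$ suffices for convergence in total variation, compared with $m\gg n^{3/2}$ in Lu et al. (2026).

## 4 Limits of P-MCMC with estimated losses

### 4.1 A lower bound for every weight

A weight may use the prior, the data, the profile and the statistics $\Delta_l$. Its only other information about the simulator comes from the pseudo-observations.

**Theorem 2.** *Fix any profile and $1\le K\le m/b_0$. There exist a prior, statistics $\Delta_l$ and a finite family of well-specified models with the following properties.*

*(i) Each model satisfies Assumptions 1 and 2 with $\eta\equiv1$ and $\Theta_0=\Theta$. It has $\pi(R=0)\ge e^{-K}$, and $\tau\le1$ at every learning rate.*

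*(ii) For every $m$-weight $W$ whose implicit targets are well defined, some model in the family satisfies*
$$\overline\Pi_W\big\{R\ge\tfrac12\varepsilon_*(K/m)\big\}\ge\tfrac14 .$$

For any problem satisfying (i), apply (5) with $\epsilon=0$ and the largest permitted $\omega$. The expected excess loss is at most $4(3+2\log2)\varepsilon_*(K/m)$. Over this class of problems we therefore have
$$\tfrac18\,\varepsilon_*(K/m)\ \le\ \inf_W\ \sup\ \mathbb E_0\int R\,d\overline\Pi_W\ \le\ 18\,\varepsilon_*(K/m).$$
The constants do not depend on the profile, on $m$, or on the prior complexity $K$. In particular, the logarithms that (3) produces at critical exponents are necessary for those profiles.

The proof uses a rare atom, as do lower bounds for heavy-tailed mean estimation (Devroye et al., 2016). Weights can be arbitrarily large on rare events, so closeness in total variation is not enough here. We use pointwise domination of one simulation law by another.

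### 4.2 Relation to previous results

Changing the weight is necessary, because the exponent of FKJD is sharp for plug-in weights.

**Proposition 1.** *Fix $m$ and $\kappa>0$, and put $\rho=\min\{\kappa,1\}/2$. There is a two-point problem with uniform prior and unbiased proxies such that*
$$\mathbb Ee^{\lambda(\mathsf L_{b,n}-\mathsf L)}\le e^{\lambda^2b^{-2\rho}/2}\qquad\text{for all }b\ge1,\ \lambda\in\mathbb R,$$
*and the plug-in target puts mass at least $1/4$ on $\{R=m^{-\rho}\}$ for every $\omega>0$. If $\kappa\ge1$, the proxy is an average of bounded independent terms.*

Some control of the upper tail is also necessary. Assumption 4 of FKJD restricts only the lower tail, although they verify it through two-sided bounds. Apply Theorem 2 with one level, $b_0=s_0=1$, $\gamma_0=0$ and $\psi(x)=x^2$. The statistic constructed in the proof is nonnegative and has second moment at most one. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, its averages satisfy their Assumption 4. Yet no weight improves on $m^{-1/2}$.

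Finally, the limit $m^{-1}$ holds for the MMD itself.

**Proposition 2.** *For each $m$ there are four well-specified two-point models, with a common data distribution, uniform prior and bounded kernel, for which the following holds. Every $m$-weight with well-defined implicit targets satisfies, in at least one of these models,*
$$\mathbb E_0\overline\Pi_W\big\{\operatorname{MMD}^2(P_\theta,P_{\theta_0})\ge1/(8m)\big\}\ge1/12.$$

Thus $m\gtrsim n$ is necessary for a uniform rate $n^{-1}$ in squared MMD, and $m\gtrsim\sqrt n$ is necessary for the rate $n^{-1/2}$.

## 5 Sampling the implicit target

A concentration rate does not by itself control mixing. We give two results on this point. The first bounds the variance of the weight under second-moment tuning.

**Proposition 3.** *In Theorem 1, let $\psi(x)=x^2$ and $\eta\equiv1$, and suppose that $\mathbb E\Delta_l^2\le s_l^2$ for every $l$. Then $\mathbb EW^2/\overline W^2\le4e^{5K/4}$ on $\Theta_0$.*

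For $\kappa<1$ and $\rho=\kappa/2$, Lemma 2(a) then gives the rate $m^{-\kappa/(1+\kappa)}$. This improves on $m^{-\kappa/2}$ with only two moments and with bounded relative variance.

With tuning for faster rates, the relative variance can be exponentially large. Common random numbers can prevent this from slowing the chain.

Consider one level with $|\Delta_0|\le C$, and use the bounded profile $\gamma_0=s_0=C$. Theorem 1 allows $\omega\le m/(8Cb_0)$. Suppose each block is generated as $G_\theta(\xi)$ with $\xi\sim Q$, and write $\Delta(\theta,\xi)$ for the resulting statistic. Let the prior have a density, and let $q$ be a symmetric proposal density. The following update adapts the Poisson auxiliary variables of Zhang and De Sa (2019).

1. Draw a Poisson process $\Xi$ with intensity $\omega\{2C-\Delta(\theta,\xi)\}Q(d\xi)$, conditioned to have at most $m/b_0$ points.
2. Propose $\theta'\sim q(\theta,\cdot)$, and accept it with probability
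$$\min\Big\{1,\frac{\pi(\theta')W(\theta',\Xi)}{\pi(\theta)W(\theta,\Xi)}\Big\}.$$

**Proposition 4.** *Let $m\ge10b_0$. Suppose that $q(\theta,\theta')>0$ only when*
$$\omega\,\mathbb E_Q\{\Delta(\theta,\xi)-\Delta(\theta',\xi)\}^2\le4C.$$
*Then the update is reversible for $\overline\Pi_W$ and uses $O(m)$ simulations in expectation. Its spectral gap is at least one eighth of that of the Metropolis chain that uses $q$ and evaluates $\overline W$ exactly.*

If $\Delta$ is Lipschitz in $\theta$ in $L^2(Q)$, this condition permits steps of order $\omega^{-1/2}$, the usual width of the posterior.

## 6 Discussion

The function $\varepsilon_*$ determines the worst-case concentration attainable from a fixed number of independent pseudo-observations. For the running examples of FKJD, it is the square of their simulation rate.

Our assumptions are not nested with theirs. Ours hold conditionally on the data, concern the upper tail, and require known bounds for the profile, but they require no exponential moment for the simulations. The optimality statements concern the number of simulations in one weight. We do not claim optimal total running time, and Proposition 4 covers only bounded unbiased estimators. A corresponding mixing theory for several levels remains open.

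## Appendix A. Proofs of Main Results

### A.1 Lemmas

**Proof of Lemma 1.** Set $\Delta_l=\gamma_l=s_l=0$ for $l\ge1$.

In case 1, take $\Delta_0=p_\theta(u)^\beta$ and the bounded profile $b_0=1$, $\gamma_0=0$, $s_0=C^\beta$. The data term of the loss is $A_n$.

In case 2, take $A_n=0$ and
$$\Delta_0=k(u_1,u_2)-\frac1n\sum_i\{k(u_1,y_i)+k(u_2,y_i)\}\in[-2,1].$$
Use the bounded profile $b_0=2$, $\gamma_0=2$, $s_0=1$.

In case 3, take $b_0=2$, $A_n=2n^{-1}\sum_i\|y_i\|$ and
$$\Delta_0=\frac1n\sum_i\{\|u_1-y_i\|+\|u_2-y_i\|-2\|y_i\|\}-\|u_1-u_2\|.$$
Then $|\Delta_0|\le2\|u_1\|+2\|u_2\|$, so convexity gives $\mathbb E\psi\{|\Delta_0|/(4C)\}\le\eta$. By Jensen's inequality, $s_0=4C$ and $\gamma_0=4C\psi^{-1}(H)$ are valid choices.

In each case, substitution into (3) gives the stated rate. ∎

**Proof of Lemma 2.** Use (2). For $l\ge1$, subtracting $\mathsf L_n$ from each proxy gives
$$|t_l|\le C(1+2^\kappa)2^{-\kappa l}\eta.$$
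Convexity of $\psi$ gives $\mathbb E\psi(|\Delta_l|/s_l)\le\eta$, with $s_0=2C$ and $s_l=C(1+2^\rho)2^{-\rho l}$ for $l\ge1$. The assumptions therefore hold with $\gamma_0=s_0\psi^{-1}(H)$ and $\gamma_l=HC(1+2^\kappa)2^{-\kappa l}$.

Put $\Psi(x)=x\psi^{-1}(1/x)$. For $l\ge1$, $e_l$ lies between the maximum and the sum of $\gamma_lx_l$ and $\min\{\gamma_l,s_l\Psi(x_l)\}$. Hence $\varepsilon_*(\delta)\asymp S_1+S_2$, where
$$S_1=\sum_{l\ge0}2^{-\kappa l}x_l,\qquad S_2=\Psi(\delta)+\sum_{l\ge1}\min\{2^{-\kappa l},2^{-\rho l}\Psi(x_l)\}.$$
Splitting the first sum at $2^l=1/\delta$ gives
$$S_1\asymp\begin{cases}\delta^\kappa,&\kappa<1,\\ \delta\log(1/\delta),&\kappa=1,\\ \delta,&\kappa>1.\end{cases}\tag{7}$$

For (a), the terms of $S_2$ are at most $\min\{2^{-\kappa l},2^{(a-\rho)l}\delta^a\}$, with equality when $2^l\le1/\delta$.

- If $\rho>a$, summing a geometric series gives $S_2\asymp\delta^a$.
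- If $\rho=a$, order $\log(1/\delta)$ terms equal $\delta^a$, and $\sum_l\min\{2^{-\kappa l},\delta^a\}\lesssim\delta^a\log(1/\delta)$.
- If $\rho<a$, the two geometric sequences cross at $2^l\asymp\delta^{-a/(\kappa+a-\rho)}\le1/\delta$. The sum has the order of the term at this crossing.

Since $\rho\le\kappa$, (7) gives $S_1\lesssim S_2$ in all three cases.

For (b), put $\delta'=\delta\sqrt{\log(1+1/\delta)}$. Then $\Psi(x_l)\le2^l\delta'$, so the same summation gives $S_2\lesssim(\delta')^{\kappa/(\kappa+1-\rho)}$. The crossing is now at $2^l\asymp(\delta')^{-1/(\kappa+1-\rho)}$. There $x_l\lesssim\delta^{(\kappa-\rho)/(\kappa+1-\rho)}$, so $\Psi(x_l)\asymp2^l\delta'$. This term gives the matching lower bound. Finally, $S_1$ is negligible because $\kappa/(\kappa+1-\rho)<\min\{\kappa,1\}$. ∎

**Proof of Lemma 3.** Use (2) with $A_n=0$. An empirical measure is the average of the empirical measures of its two halves. Convexity therefore gives $\Delta_l\le0$ for $l\ge1$. This is the monotonicity familiar from sample average approximation (Mak et al., 1999).

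It follows that $\mathbb E\mathsf L_{2^l,n}$ decreases to $\mathsf L_n$. On $\Theta_0$, we get $t_0\ge-C$ and
$$t_l\ge\mathsf L_n-\mathbb E\mathsf L_{2^{l-1},n}\ge-C2^{-\kappa(l-1)},\qquad l\ge1.$$
Use the bounded profile with $s_0=\gamma_0=C$, and with $s_l=0$, $\gamma_l=C2^{-\kappa(l-1)}$ for $l\ge1$. Then $\varepsilon_*(\delta)\asymp S_1$, and (7) applies. ∎

### A.2 Main Results

**Proof of Theorem 1.** Write $\varepsilon_*=\varepsilon_*(K/m)$ and $\nu_l=\omega B_l$.

*Step 1: the mean weight.* For $l\in I$ we have $b_lB_l=e_l/\delta$. Hence
$$\sum_{l\in I}b_l\nu_l\le\frac{\omega\varepsilon_*m}{K}\le\frac m4.\tag{8}$$
For $z\in[0,\infty)^I$, define
$$F(z)=\mathbb E\Big[\mathbf 1\Big\{\sum_l b_lN_l\le m\Big\}\prod_lz_l^{N_l}\Big],$$
with $0^0=1$. This function is nondecreasing in each coordinate. Writing out the Poisson probabilities gives
$$F(z)=\exp\Big\{\sum_l\nu_l(z_l-1)\Big\}\ \mathbb P\Big(\sum_lb_lN_l'\le m\Big),\tag{9}$$
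where the $N_l'\sim\operatorname{Poisson}(\nu_lz_l)$ are independent.

Put $\tilde t_l=\mathbb E\min\{\Delta_l,B_l\}$. Independence of the blocks gives $\overline W=e^{-\omega A_n}F(z)$ at
$$z_l=\mathbb E(1-\Delta_l/B_l)_+=1-\tilde t_l/B_l .$$

*Step 2: the upper bound in (4).* The function $\psi(x)/x$ is nondecreasing. On the event $\Delta_l>B_l$, we therefore have $\Delta_l/B_l\le\psi(\Delta_l/s_l)/\psi(B_l/s_l)$. For $l\in I$ this gives
$$t_l-\tilde t_l=\mathbb E(\Delta_l-B_l)_+\le\frac{B_l\eta}{\psi(B_l/s_l)}\le x_lB_l\eta=e_l\eta .$$
In the bounded case, or if $s_l=0$, the left side is zero. For $l\notin I$, Assumption 1 gives $t_l\le\gamma_l\eta=e_l\eta$. By (1),
$$A_n+\sum_{l\in I}\tilde t_l\ \ge\ \mathsf L_n-\eta\varepsilon_*.\tag{10}$$
Bound the probability in (9) by one and use $\omega\varepsilon_*\le K/4$. This proves the upper bound.

*Step 3: the lower bound in (4).* Let $\theta\in\Theta_0$, and put $z_l^\circ=(1-t_l/B_l)_+$. Jensen's inequality gives $z_l\ge z_l^\circ$. Since $t_l\ge-\gamma_l\ge-B_l$, we also have $z_l^\circ\le2$.

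By (8), $\sum_l b_l\nu_lz_l^\circ\le m/2$. Markov's inequality shows that the probability in (9), evaluated at $z^\circ$, is at least $1/2$. As $\nu_l(z_l^\circ-1)\ge-\omega t_l$,
$$F(z)\ge F(z^\circ)\ge\tfrac12\exp\Big(-\omega\sum_{l\in I}t_l\Big).$$
The omitted levels satisfy $\sum_{l\notin I}t_l\ge-\varepsilon_*$. Hence $A_n+\sum_{l\in I}t_l\le\mathsf L_n+\varepsilon_*$, which completes the proof of (i).

*Step 4: concentration.* We now follow the usual PAC-Bayes argument (Zhang, 2006; Alquier et al., 2016). Let
$$X=\int\exp\{-\omega(\mathsf L_n-c_n)+\omega R/2+K(\eta-1)/4\}\,d\pi,$$
so that $\mathbb E_0X=\tau$. Let $\pi_\epsilon$ be $\pi$ conditioned on $\mathcal A_\epsilon$.

Since $\tau<\infty$, the negative part of $\mathsf L_n-c_n$ is jointly integrable in the data and $\theta$. Fubini's theorem gives
$$\mathbb E_0\int(\mathsf L_n-c_n)\,d\pi_\epsilon=\int R\,d\pi_\epsilon\le\epsilon.$$
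By (4) and Jensen's inequality,
$$\log\int e^{\omega R/2}\,\overline W\,d\pi\le\frac K4-\omega c_n+\log X,$$
$$-\log\int\overline W\,d\pi\le\frac K4+\log2-\log\pi(\mathcal A_\epsilon)+\omega\int\mathsf L_n\,d\pi_\epsilon .$$
These bounds show that the normalising constant is almost surely finite and positive. Their left sides sum to $\log\int e^{\omega R/2}d\overline\Pi_W$, which is at least $(\omega/2)\int R\,d\overline\Pi_W$. Taking expectations and using $\mathbb E_0\log X\le\log\tau$ yields
$$\frac\omega2\,\mathbb E_0\int R\,d\overline\Pi_W\le\frac K2+\log(2\tau)-\log\pi(\mathcal A_\epsilon)+\omega\epsilon .$$
This is (5). ∎

**Proof of (6).** With one level, nothing is omitted. In Step 3, $N_0'$ has mean at most $r/2$, where $r=m/b_0$. Thus
$$\mathbb P(N_0'>r)\le2^{-r}\mathbb E2^{N_0'}\le2^{-r}e^{r/2}\le e^{-r/6}.$$
It follows that $1-e^{-r/6}\le e^{\omega\mathsf L_n}\overline W\le e^{K/4}$. The density of $\overline\Pi_W$ with respect to the exact Gibbs measure is therefore at least $(1-e^{-r/6})e^{-K/4}\ge1-e^{-r/6}-K/4$. This implies (6). ∎

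**Proof of Corollary 1.** With $c_n=\mathsf L(\theta_0)$, the integrand defining $\tau$ is at most $\exp(C\omega^2\eta/n+\eta/4)\le e^\eta$. So (5) is at most $\{5+2\log(2\int e^\eta d\pi)\}\epsilon_n$. Apply Markov's inequality. ∎

**Proof of Corollary 2.** By Lemma 1, Theorem 1 permits $\omega\le m/24$. Let $\mu_\theta$ and $\hat\mu_n$ be the kernel mean embeddings of $P_\theta$ and of the data. Then $R(\theta)=\|\mu_\theta-\mu_{\theta_0}\|^2$, and
$$\mathsf L_n(\theta)-\mathsf L_n(\theta_0)=R(\theta)-2\langle\mu_\theta-\mu_{\theta_0},\hat\mu_n-\mu_{\theta_0}\rangle .$$
The inner product averages $n$ independent centred variables, each with range at most $\sqrt{2R(\theta)}$. With $c_n=\mathsf L_n(\theta_0)$, Hoeffding's lemma bounds the integrand defining $\tau$ by $\exp(-\omega R/2+\omega^2R/n)\le1$. Now apply (5). ∎

**Proof of Theorem 2.** Put $\delta=K/m$.

*Step 1: the models.* Let $J=\lfloor e^K\rfloor\ge2$, and let $\pi$ be uniform on $\{1,\dots,J\}$. Every observation equals $0$. In model $i$, $P_i$ is the point mass at $0$, and each other $P_\theta$ is Bernoulli with success probability $1-e^{-\delta}$.

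In every model, take $A_n=0$ and
$$\Delta_l=-\gamma_l+\frac{e_l}{x_l}E_l,\qquad E_l=\max\{u_1,\dots,u_{b_l}\}.$$

*Step 2: the assumptions.* At $\theta=i$ we have $E_l=0$. At every other $\theta$,
$$\mathbb EE_l=1-e^{-b_l\delta}\in[x_l/2,\,x_l].$$
Hence $-\gamma_l\le t_l\le-\gamma_l+e_l$, and the right side is nonpositive for $l\ge1$. This proves Assumption 1 and the convergence of (1).

Since $e_l/x_l\le B_l$, we have $(\Delta_l)_+\le s_l\psi^{-1}(1/x_l)E_l$. Together with $\mathbb EE_l\le x_l$, this proves Assumption 2, including the bounded case and the case $s_l=0$.

The loss is minimised at $i$, and $\pi(\{i\})\ge e^{-K}$. For $\theta\ne i$,
$$R(\theta)=\sum_l\frac{e_l}{x_l}\,\mathbb EE_l\ge\tfrac12\varepsilon_*(\delta).$$
Since $\mathsf L_n=\mathsf L$, we have $\tau=\int e^{-\omega R/2}d\pi\le1$.

*Step 3: an arbitrary weight.* Let $w(\theta)$ be the mean of $W$ over $v$ when all pseudo-observations equal $0$. This quantity is the same in every model. Choose $i$ to minimise it.

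In model $i$, we have $\overline W(i)=w(i)$. For $\theta\ne i$, the all-zero sample has probability $e^{-m\delta}=e^{-K}$. Since $W\ge0$,
$$\overline W(\theta)\ge e^{-K}w(\theta)\ge e^{-K}w(i).$$
Now $J-1\ge(J+1)/3\ge e^K/3$. Hence $\sum_{\theta\ne i}\overline W(\theta)\ge\overline W(i)/3$, and $\overline\Pi_W(\theta\ne i)\ge1/4$. ∎

**Remark 1.** For $\rho\le1/2$, the rate in Lemma 2(b) is optimal even under that lemma's two-sided hypotheses. In the construction above, keep only the level $l$ at the crossing identified in the proof of Lemma 2, where $e_l\asymp\varepsilon_*(\delta)$. Set $\mathsf L_{2^j,n}=0$ for $j<l$. For $j\ge l$, let it be the average of $\Delta_l$ over $2^{j-l}$ disjoint blocks.

For $j<l$, the error is at most $\gamma_l\lesssim2^{-\kappa j}$. For $j\ge l$, it is centred with sub-Gaussian norm of order at most $2^{-\rho l}2^{-(j-l)/2}\le2^{-\rho j}$. Step 3 is unchanged, and the excess loss at $\theta\ne i$ is at least $e_l/2$.

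### A.3 Propositions

**Proof of Proposition 1.** Let $P_1$ be the point mass at $0$, and let $P_2$ be uniform on $\{-1,1\}$. Set
$$\mathsf L_n(\theta)=\mathsf L(\theta)=m^{-\rho}\mathbf 1\{\theta=2\},\qquad \mathsf L_{b,n}=\mathsf L+b^{-1/2-\rho}\sum_{j=1}^bu_j.$$
The moment bound follows from $\cosh x\le e^{x^2/2}$.

With $x=\omega m^{-1/2-\rho}$ and $h=m^{-1/2}$, the plug-in odds of $2$ against $1$ are $\exp\{-m(xh-\log\cosh x)\}$. For $0\le h\le1$,
$$\sup_x(xh-\log\cosh x)=\tfrac12\{(1+h)\log(1+h)+(1-h)\log(1-h)\}\le h^2.$$
The odds are thus at least $e^{-1}$, and the mass at $2$ is at least $1/(1+e)>1/4$. ∎

**Proof of Proposition 2.** On $\{0,1\}$, take $k(u,u')=\frac12\mathbf 1\{u=u'\}$. The MMD between two Bernoulli laws is then the absolute difference of their means. Let the data be independent Bernoulli$(1/2)$, and put $h^2=1/(8m)$. The four models assign mean $1/2$ to one parameter $i\in\{1,2\}$, and mean $1/2+h$ or $1/2-h$ to the other.

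Fix the data, and let $w_\theta(p)$ be the mean weight at $\theta$ under Bernoulli$(p)$ simulations. Consider the likelihood ratios of $m$ draws under $1/2\pm h$ against $1/2$. At every sample their product is $(1-4h^2)^m\ge1/2$, so their average is at least $1/2$. Therefore
$$\max_\pm w_\theta(1/2\pm h)\ge\tfrac12w_\theta(1/2).$$
Choose $i$ to minimise $w_i(1/2)$, and choose the maximising sign at the other parameter. In that model, the other parameter has mass at least $1/3$ and squared MMD $h^2$ from the truth.

For each data set, the masses on the wrong parameter in the four models therefore sum to at least $1/3$. Taking $\mathbb E_0$ proves the claim. ∎

**Proof of Proposition 3.** Put $\tilde\Delta_l=\min\{\Delta_l,B_l\}$. Then $\mathbb E\tilde\Delta_l^2\le s_l^2\le x_lB_l^2$. Apply (9) at $z_l=\mathbb E(1-\tilde\Delta_l/B_l)^2$, and then use (10):
$$\mathbb EW^2\le\exp\Big\{-2\omega A_n-2\omega\sum_{l\in I}\tilde t_l+\omega\sum_{l\in I}x_lB_l\Big\}\le e^{-2\omega\mathsf L_n+3K/4}.$$
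Divide by the square of the lower bound for $\overline W$ in (4). ∎

**Proof of Proposition 4.** Here $B_0=2C$. Let $\Lambda_\theta$ be the Poisson process law with intensity $\lambda_\theta\,dQ$, where
$$\lambda_\theta=\omega\{2C-\Delta(\theta,\cdot)\}\in[\omega C,3\omega C].$$
Let $\tilde\Lambda_\theta$ be this law conditioned to have at most $r=m/b_0$ points.

Under the extended pseudo-marginal target, the conditional law of the block inputs given $\theta$ is $\tilde\Lambda_\theta$. The update draws from this law and then makes a Metropolis move given the inputs. Its probability flow from $\theta$ to $\theta'\ne\theta$ is
$$q(\theta,\theta')\int\min\{\overline\pi_W(\theta)\,d\tilde\Lambda_\theta,\ \overline\pi_W(\theta')\,d\tilde\Lambda_{\theta'}\},$$
where $\overline\pi_W$ is the target density. This expression is symmetric, which proves reversibility. It is at least the flow of the exact Metropolis chain multiplied by $\int\min\{d\tilde\Lambda_\theta,d\tilde\Lambda_{\theta'}\}$.

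For permitted proposals,
$$\int(\sqrt{\lambda_\theta}-\sqrt{\lambda_{\theta'}})^2dQ\le\frac{\omega}{4C}\,\mathbb E_Q\{\Delta(\theta,\xi)-\Delta(\theta',\xi)\}^2\le1.$$
The Hellinger affinity of the two Poisson laws equals $\exp\{-\frac12\int(\sqrt{\lambda_\theta}-\sqrt{\lambda_{\theta'}})^2dQ\}$. By Cauchy–Schwarz, their overlap is at least half the squared affinity. Hence $\int\min\{d\Lambda_\theta,d\Lambda_{\theta'}\}\ge1/(2e)$.

The expected number of points is at most $3\omega C\le3r/8$. The probability of more than $r$ points is therefore at most $2^{-r}e^{3r/8}\le e^{-3}$. Conditioning increases both densities on the retained event, so
$$\int\min\{d\tilde\Lambda_\theta,d\tilde\Lambda_{\theta'}\}\ge\frac1{2e}-e^{-3}>\frac18.$$
The Dirichlet form, and hence the spectral gap, is at least one eighth of that of the exact chain.

Finally, $\Lambda_\theta$ can be sampled by thinning a Poisson process of intensity $3\omega C\,Q$. The conditioning succeeds with probability at least $1-e^{-3}$, and evaluating the proposal requires at most $m$ further simulations. The expected cost is $O(m)$. ∎
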